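# Population size estimation without an observability threshold: an oracle inequality for the logistic capture-recapture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When capture probabilities vary between individuals, estimators of the population size $N$ that try to account for rarely captured individuals are unstable. One remedy is to count only individuals whose probability of being observed exceeds a threshold, but the best threshold depends on the unknown population. We study the logistic $M^{th}$ model with an arbitrary distribution of individual effects and unknown, bounded list effects. We give a closed-form estimator with no tuning parameter. At every population, its root mean squared error is at most a constant times one plus that of the best estimator that is never biased upward, even when the competitor is tailored to that population. The constant depends only on the number of lists and the bound on the list effects. For equal list effects, a second estimator satisfies such an inequality against every lower confidence limit, with a constant linear in the number of lists. We also find the exact fraction of the population above a threshold that can be guaranteed without upward bias. Finally, we show that if the population above a positive threshold is itself the target, a loss of order $(\log N)^{1/2}$ is unavoidable, even with equal list effects.

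## 1 Introduction

A capture-recapture study links $T$ incomplete lists of a closed population and uses their overlaps to estimate how many individuals every list missed. When some individuals are harder to record than others, the overlaps do not determine the population size $N$ (Link, 2003). They do determine lower bounds. The bound of Chao (1987) is the first of a sequence computed from Hankel matrices of expected counts, which leads to the sharp bound (Mao and Lindsay, 2007; Mao, 2008; Mao et al., 2017). The later bounds are less biased, but their empirical versions invert ill-conditioned matrices. In several simulations of Daley and Smith (2016), occasional enormous estimates make both these and the penalized estimator of Wang and Lindsay (2005) far worse than Chao's in mean squared error.

Johndrow, Lum and Manrique-Vallier (2016) traced the instability of population estimates to length bias. They proposed estimating the number $N_\alpha$ of individuals observed with probability greater than $\alpha$, and showed that this deliberate undercount can lower the risk for $N$ itself. Their risk calculations assume that observation probabilities are recorded, and their rules for choosing $\alpha$ have no risk guarantee. Two questions remain. With capture histories alone, what is the lowest risk that any method of undercounting can achieve at a given population? And can it be achieved without knowing the population?

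In this article we answer both questions, up to constants, for the logistic $M^{th}$ model with arbitrary heterogeneity and unknown, bounded list effects. We characterize the lowest risk by a quadratic program, and show that a matrix version of the Lincoln–Petersen estimator attains its order at all populations at once. The constants depend on $T$ and the bound on the list effects, but not on $N$ or the heterogeneity distribution. This is unexpected, because adaptive estimation of a linear functional in mean square typically costs a logarithmic factor (Lepski, 1990; Brown and Low, 1996).

The closest earlier guarantees are of other kinds. Mao and Lindsay (2007) prove asymptotic normality of a Hankel bound of fixed order at a fixed mixing distribution. Wu and Yang (2019) control the worst-case risk in species sampling when all probabilities exceed a known floor. Orenstein (2018) proves an oracle inequality in probability for the truncation of observed weights. Our benchmark combines one-sided inference (Donoho, 1988) with the assessment of risk at each parameter value (Cai and Low, 2015).

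Our second contribution concerns $N_\alpha$. We give in closed form the largest fraction of $N_\alpha$ that can be guaranteed without upward bias. For each fixed $\alpha$, our estimator attains it up to an error of order $N^{1/2}$. We also show that the logarithmic cost of adaptation does appear when $N_\alpha$ replaces $N$ as the target.

## 2 Heterogeneity in the $M^{th}$ model

Let $T\ge2$. Individual $i$ appears on list $t$ with log odds $\theta_i+\beta_t$, independently across lists given $\theta_i$ (Agresti, 1994). Individuals are independent, and $u_i=e^{\theta_i}$ has an arbitrary distribution $G$ on $(0,\infty)$. Put $b_t=e^{\beta_t}$. A capture history $x\in\{0,1\}^T$ then has conditional probability
$$
\frac{b^xu^{|x|}}{\Pi(u)},\qquad b^x=\prod_t b_t^{x_t},\quad |x|=\sum_t x_t,\quad \Pi(u)=\prod_t(1+b_tu).
$$
We observe the number $n(x)$ of individuals with each history other than the zero vector $\zeta$. Their total is $m$, and an estimator is any real function of these counts. An individual is observed with probability $p(u)=1-1/\Pi(u)$, and the $\alpha$-observable population size is $N_\alpha=\#\{i:p(u_i)>\alpha\}$. We write $\|W\|=\{E(W^2)\}^{1/2}$ and $\Delta(\tilde N,N)=\|\tilde N-N\|$.

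Throughout, $N\ge1$ and $|\beta_t|\le B$ for all $t$. A common shift of the $\beta_t$ can be absorbed into $G$, so only their spread is restricted. The letter $C$ denotes constants of the form $\exp\{c_0T(1+B)\}$, where $c_0$ is absolute and may change between occurrences.

Some restriction on competitors is needed, since the constant $N$ has zero risk at the true population.

**Definition 2.1 (Conservative estimators and oracle risk).** Fix $\beta$. An estimator is *conservative* if $E_{N',G'}(\tilde N)\le N'$ for every size $N'\ge0$ and every $G'$. The *oracle risk* at $(N,G)$ is
$$
\rho=\inf\{\Delta(\tilde N,N):\tilde N\text{ is conservative}\}.
$$
The *upward bias* of an arbitrary estimator is
$$
U(\tilde N)=\sup_{N'\le N,\;G'}\{E_{N',G'}(\tilde N)-N'\}_+ .
$$

An estimator whose mean never exceeds $E(N_\alpha)$ is conservative. So is one whose mean never exceeds $E\sum_iw(u_i)$ for a weight function $w\le1$. The oracle may therefore choose the threshold, the weights and a linear or nonlinear estimator, all with knowledge of $N$, $G$ and $\beta$. It does not see the individual $u_i$.

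The expected counts are moments (Cressie and Holland, 1983). Indeed,
$$
E\{n(x)\}=b^x\gamma_{|x|},\qquad \gamma_k=\int u^k\,d\sigma,\qquad \sigma(du)=\frac{N\,G(du)}{\Pi(u)} .
$$
In particular, $\gamma_0$ is the expected number of individuals missed. Let $\mathcal C\subset\mathbb R^{T+1}$ be the closed convex cone generated by the vectors $(1,u,\dots,u^T)$ with $u>0$. It contains $\gamma=(\gamma_0,\dots,\gamma_T)$.

## 3 Estimation of $N$ without a threshold

### 3.1 Risk of the best conservative estimator

Let $d=\lfloor T/2\rfloor$, and let $\mathcal R$ be the set of real polynomials $R(u)=\sum_{j=0}^dr_ju^j$ with $r_0=1$. Put
$$
\lambda_j=(\gamma_{2j}+1)^{1/2},\qquad V(R)=\sum_{j=0}^dr_j^2\lambda_j ,
$$
and define
$$
D=\min_{R\in\mathcal R}\int R^2\,d\sigma,\qquad
\omega=\min_{R\in\mathcal R}\left\{\int R^2\,d\sigma+V(R)\right\}. \tag{1}
$$
Then $N-D$ is the sharp Hankel lower bound, and $\omega-D\ge\lambda_0\ge1$.

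Each $R$ describes a smooth version of an observable population, in which an individual has weight $1-R(u)^2/\Pi(u)$. The first term of $\omega$ is the expected number of individuals given up. The second controls the standard error of counting the rest. The next result shows that no conservative method improves on this trade-off by more than a constant. Proofs are in the Appendix.

**Theorem 3.1 (Oracle risk).** For every $N$, $G$ and estimator $\tilde N$,
$$
D\le\Delta(\tilde N,N)+U(\tilde N),\qquad \omega\le C\{\Delta(\tilde N,N)+U(\tilde N)+1\}.
$$
Conversely, $\rho\le D+C(\omega-D)$. In particular, $C^{-1}\omega\le\rho+1\le C\omega$.

### 3.2 A matrix Lincoln–Petersen estimator

Split the lists into the first $d$ and the remaining $T-d$. Let $m_{ij}$ be the number of individuals on exactly $i$ lists of the first group and $j$ of the second. Put $s_{ij}=(m_{ij}m_{ji})^{1/2}$, and form
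$$
s=(s_{01},\dots,s_{0d})^\top,\qquad S=(s_{ij})_{i,j=1}^d,\qquad L=\operatorname{diag}\{(m_{jj}+1)^{1/2}\}_{j=1}^d .
$$
Let $\kappa$ be the smallest number, at least 1, for which $S+(\kappa-1)L$ is positive semidefinite. The estimator is
$$
\widehat N=m+s^\top(S+\kappa L)^{-1}s. \tag{2}
$$
It uses neither $\beta$ nor $B$. The geometric means make the list effects enter as a common rescaling of rows and columns, so they need not be estimated. With two lists,
$$
\widehat N=m+\frac{m_{10}m_{01}}{m_{11}+(m_{11}+1)^{1/2}},
$$
which is the Lincoln–Petersen estimator with about one standard error added to the overlap.

**Theorem 3.2 (Oracle inequality).** In the logistic model with $|\beta_t|\le B$, for every $N\ge1$ and every $G$,
$$
\|\widehat N-(N-D)\|\le C(\omega-D). \tag{3}
$$
Consequently, every estimator $\tilde N$ satisfies
$$
\Delta(\widehat N,N)\le C\{\Delta(\tilde N,N)+U(\tilde N)+1\}. \tag{4}
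$$
In particular, $\Delta(\widehat N,N)\le C(\rho+1)$.

Thus an estimator can do much better than $\widehat N$ at one population only by overstating the size of another population, no larger, by an amount comparable to the error of $\widehat N$. The theorem covers empty cells, nearly singular moment matrices and any amount of mass near $p=0$. We do not claim that $\widehat N$ is itself exactly conservative.

The proof shows why no logarithm appears. A fluctuation of $z$ standard errors in the counts changes (2) by at most $\omega$ times a fixed power of $1+z$. The probability of such a fluctuation decays like $e^{-z^2}$.

**Corollary 3.3 (Continuous and discrete heterogeneity).**

(i) Fix $\beta$ and a distribution $G$ with more than $d$ support points. Then $\Delta(\widehat N,N)/\rho\to1$ as $N\to\infty$.

(ii) If $G$ has at most $d$ support points, all with $p(u)>\alpha>0$, then $\Delta(\widehat N,N)\le C(T/\alpha)^TN^{1/2}$.

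Part (ii) requires no separation between the latent classes and no lower bound on their weights. Neither $\alpha$ nor the number of classes need be known.

### 3.3 Many lists

Our bound on $C$ is exponential in $T$. With equal list effects, a linear constant is attainable against a different class of competitors. The model is then an arbitrary binomial mixture, under the probit link as well as the logit, and we take $\beta=0$. Call $\tilde N$ a *lower limit* if $\operatorname{pr}_{N',G'}(\tilde N\le N')\ge1/2$ for all $N'\ge0$ and all $G'$. Every lower confidence limit of level at least one half qualifies.

Let $f_k$ be the number of individuals on exactly $k$ lists. For $\gamma'\in\mathcal C$, put
$$
h(\gamma')^2=\sum_{k=1}^T\left[\left\{\tbinom Tk\gamma'_k\right\}^{1/2}-f_k^{1/2}\right]^2,\qquad h_*=\inf_{\mathcal C}h,
$$
and define
$$
\check N=m+\inf\{\gamma'_0:\gamma'\in\mathcal C,\ h(\gamma')\le h_*+KT^{1/2}\}. \tag{5}
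$$
Minimizing the population size over models that fit the data is a classical device (Efron and Thisted, 1976; Donoho, 1988; Mao and Lindsay, 2007). What we add is control of the mean squared error, including the event that the true model is excluded.

**Theorem 3.4 (Linear dependence on the number of lists).** Suppose the list effects are equal. There are absolute constants $K$ and $K'$ such that, for all $T\ge2$, $N\ge1$ and $G$, and every lower limit $\tilde N$,
$$
\Delta(\check N,N)\le K'T\{\Delta(\tilde N,N)+1\}.
$$

## 4 Consequences for $\alpha$-observable populations

### 4.1 The fraction that can be counted

Johndrow et al. (2016) point out that a lower bound, unlike $N_\alpha$, does not describe a definite set of individuals. The next result relates the two. For $0<\alpha<1$, let $a$ solve $p(a)=\alpha$. Let $q_t=b_ta/(1+b_ta)$ be the probability that list $t$ records an individual at this threshold, and set
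$$
\phi(\alpha)=\tanh^2\left(\sum_{t=1}^T\operatorname{artanh}q_t^{1/2}\right). \tag{6}
$$

**Theorem 4.1 (Guaranteed fraction of the observable population).** For every $N$, $G$ and $0<\alpha<1$,
$$
N-D\ge\phi(\alpha)E(N_\alpha),\qquad
\big\|\{\phi(\alpha)N_\alpha-\widehat N\}_+\big\|\le C(T/\alpha)^TN^{1/2}.
$$
The fraction is best possible. For every $N$ and every estimator,
$$
\inf_GE_{N,G}(\tilde N)\le\phi(\alpha)N+U(\tilde N),
$$
where the infimum is over distributions under which every individual is $\alpha$-observable.

The observed count $m$ guarantees only the fraction $\alpha$. With four equal lists, $\phi(0.05)\approx0.18$ and $\phi(0.25)\approx0.63$. With twelve, $\phi(0.25)\approx0.91$. As $\alpha\to0$ we have $\alpha\sim\sum_tq_t$, whereas $\phi(\alpha)\sim(\sum_tq_t^{1/2})^2$. Small lists therefore contribute more to the guarantee than their sizes suggest.

### 4.2 Risk of estimators of $N_\alpha$

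Theorem 3.2 has no counterpart for $N_\alpha$. Let $\rho_\alpha$ be the infimum of $\Delta(\tilde N,N_\alpha)$ over estimators with $E(\tilde N)\le E(N_\alpha)$ at every population.

**Theorem 4.2 (Cost of adaptation for $N_\alpha$).** Fix $T\ge2$, equal list effects and $0<\alpha<1$. There is $c>0$ such that, for all large $N$ and every estimator $\tilde N$,
$$
\sup_G\frac{\Delta(\tilde N,N_\alpha)}{\rho_\alpha+1}\ge c(\log N)^{1/2}.
$$

So the logarithmic cost of adaptation is present in this model, and its absence from Theorem 3.2 is particular to the target $N$.

## 5 Discussion

Undercounting does not make $N$ identifiable. The deficit $D$ can be almost as large as $N$, and no conservative estimator avoids it. Our results show that the remaining decision, how far to pursue rarely captured individuals, can be left to the data. In the logistic model with bounded list effects, the estimator (2) makes this decision as well as an oracle, up to constants.

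Several questions remain open. We have not optimized the constants or studied numerical performance. We do not know whether some estimator satisfies an oracle inequality with a constant independent of $T$. With unequal list effects, the proofs use the moment structure of the logistic link and do not cover the probit link.

## References

Agresti, A. (1994). Simple capture-recapture models permitting unequal catchability and variable sampling effort. *Biometrics* 50, 494–500.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* 25, 423–456.

Chao, A. (1987). Estimating the population size for capture-recapture data with unequal catchability. *Biometrics* 43, 783–791.

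Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22, 581–586.

Cressie, N. and Holland, P. W. (1983). Characterizing the manifest probabilities of latent trait models. *Psychometrika* 48, 129–141.

Daley, T. and Smith, A. D. (2016). Better lower bounds for missing species: improved non-parametric moment-based estimation for large experiments. arXiv:1605.03294.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: how many words did Shakespeare know? *Biometrika* 63, 435–447.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

Johndrow, J. E., Lum, K. and Manrique-Vallier, D. (2016). Estimating the observable population size from biased samples: a new approach to population estimation with capture heterogeneity. arXiv:1606.02235. Revised version in *Biometrika* 106 (2019), 197–210.

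Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34, 13–18.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59, 1123–1130.

Mao, C. X. (2008). On the nonidentifiability of population sizes. *Biometrics* 64, 977–981.

Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. *Ann. Statist.* 35, 917–930.

Mao, C. X., Yang, C., Yang, Y. and Zhuang, W. (2017). Estimating population sizes with the Rasch model. *Ann. Inst. Statist. Math.* 69, 705–716.

Orenstein, P. (2018). Robust importance sampling with adaptive winsorization. arXiv:1810.11130.

Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

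Wang, J.-P. and Lindsay, B. G. (2005). A penalized nonparametric maximum likelihood approach to species richness estimation. *J. Amer. Statist. Assoc.* 100, 942–959.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.

## A Appendix

### A.1 Preliminary lemmas

The sequences $\gamma_k$ and $\gamma_k+1$ are moment sequences, so they are log-convex. Also $\sum_xb^x\gamma_{|x|}=N$. Hence
$$
\gamma_{i+j}+1\le\lambda_i\lambda_j,\qquad 1\le\lambda_j\le CN^{1/2}. \tag{7}
$$
If $X$ is binomial with mean $\mu$, the Chernoff bound and the inequality $x\log(x/\mu)-x+\mu\ge(x^{1/2}-\mu^{1/2})^2$ give, for either sign and $z\ge0$,
$$
\operatorname{pr}\{\pm(X^{1/2}-\mu^{1/2})>z\}\le e^{-z^2}. \tag{8}
$$
Let $e_0=(1,0,\dots,0)\in\mathcal C$. For $\gamma'\in\mathcal C$, put
$$
D(\gamma')=\min_{r_0=1}\sum_{i,j=0}^dr_ir_j\gamma'_{i+j},
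$$
so that $D(\gamma)=D$. The first lemma is the classical fact behind the sharpness of the Hankel bound.

**Lemma A.1.** If $\gamma'\in\mathcal C$, then $\gamma'-D(\gamma')e_0\in\mathcal C$.

*Proof.* Regard $\gamma'$ as a linear functional on polynomials of degree at most $T$. By separation, it suffices to show that $\gamma'(F)\ge D(\gamma')F(0)$ whenever $F\ge0$ on $(0,\infty)$. Such a polynomial can be written
$$
F=R_1^2+R_2^2+u(S_1^2+S_2^2),
$$
with each summand of degree at most $T$ (Pólya and Szegő, 1976, Part VI, Problem 45). Now $\gamma'(uS_l^2)\ge0$ and $\gamma'(R_l^2)\ge D(\gamma')R_l(0)^2$. Summing gives the claim. ∎

The second lemma applies the Chapman–Robbins (1951) and two-point testing arguments to a population from which some individuals have been removed.

**Lemma A.2.** Let $\delta\ge0$ and $\gamma'-\delta e_0\in\mathcal C$. Put $\mu(x)=b^x\gamma_{|x|}$ and $\mu'(x)=b^x\gamma'_{|x|}$. Summing over all histories, including $\zeta$, let
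$$
\chi^2=\sum_x\frac{\{\mu'(x)-\mu(x)\}^2}{\mu(x)},\qquad H^2=\sum_x\{\mu'(x)^{1/2}-\mu(x)^{1/2}\}^2\le\chi^2 .
$$
(a) If $\mu'\ge\mu$, every estimator satisfies $\delta\le(1+\chi)e^{\chi^2/2}\{\Delta(\tilde N,N)+U(\tilde N)\}$.

(b) If $H\le1/16$, every lower limit satisfies $\delta\le6\{\Delta(\tilde N,N)+1\}$.

*Proof.* Put $M=\sum_x\mu'(x)$, $P=\mu/N$, $Q=\mu'/M$ and $\epsilon=\delta/M$. By hypothesis, $Q$ is a limit of laws that return $\zeta$ with probability $\epsilon$ and otherwise draw a history from the model with some $G'$.

The data from $N$ draws of such a law are those of a population of size $N-J$ with distribution $G'$, where $J\sim\operatorname{Binomial}(N,\epsilon)$. For fixed $N$ the sample space is finite, so expectations and probabilities pass to the limit.

(a) This representation gives $E_Q(N-\tilde N)\ge N\epsilon-U(\tilde N)$. By Cauchy–Schwarz, $N\le M\le N+\chi N^{1/2}\le(1+\chi)N$. The ratio
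$$
Q/P=(N/M)\{1+(\mu'-\mu)/\mu\}
$$
has variance at most $\chi^2/N$ under $P$. The likelihood ratio of $N$ draws therefore has second moment at most $e^{\chi^2}$. A second use of Cauchy–Schwarz gives $E_Q(N-\tilde N)\le e^{\chi^2/2}\Delta(\tilde N,N)$, and (a) follows.

(b) We have $\operatorname{pr}(J\ge\lfloor N\epsilon\rfloor)\ge1/2$ (Kaas and Buhrman, 1980). So the event $\{\tilde N\le N-\lfloor N\epsilon\rfloor\}$ has probability at least $1/4$ under $Q^{\otimes N}$.

The triangle inequality gives $|M^{1/2}-N^{1/2}|\le H$. Hence $M\le2N$, and the total variation distance between $P^{\otimes N}$ and $Q^{\otimes N}$ is at most
$$
\Big[N\sum_x\{Q(x)^{1/2}-P(x)^{1/2}\}^2\Big]^{1/2}\le2H\le\tfrac18 .
$$
The event thus has probability at least $1/8$ under $P^{\otimes N}$, so $\lfloor N\epsilon\rfloor\le8^{1/2}\Delta(\tilde N,N)$. Finally, $\delta\le2N\epsilon$. ∎

The third lemma shows that a diagonal ridge can be imitated by adding individuals to the population.

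**Lemma A.3.** Let $w_0,\dots,w_T$ be positive and log-convex. There is a positive measure $\tau$ on $(0,\infty)$ whose moments satisfy $\tau_k\le w_k$ for $0\le k\le T$, and for which
$$
\int\Big(\sum_{j=0}^dr_ju^j\Big)^2d\tau\ge C^{-1}\sum_{j=0}^dr_j^2w_{2j}\qquad(r\in\mathbb R^{d+1}).
$$

*Proof.* A supporting line of $k\mapsto\log w_k$ at $2j$ gives $\ell_j>0$ such that $w_{2j}\ell_j^{k-2j}\le w_k$ for all $k$. Put
$$
\tau=\frac1{d+1}\sum_{j=0}^dw_{2j}\ell_j^{-2j}\operatorname{Uniform}(0,\ell_j).
$$
The bounds on the moments are immediate.

The shifted Legendre polynomials of degree at most $d$ have coefficients bounded by $8^d$. Expanding in them shows that $\sum_iy_i^2\le C\int_0^1(\sum_iy_it^i)^2dt$ for all $y\in\mathbb R^{d+1}$. Taking $y_i=r_i\ell_j^i$, the $j$th component of $\tau$ contributes at least $C^{-1}r_j^2w_{2j}$ to the integral. ∎

The last lemma is the stability bound that removes the logarithm. Write $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let $\succeq$ denote the positive semidefinite order.

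**Lemma A.4.** Let $Y\ge1$. Suppose $\tilde v\in\mathbb R^d$ and the symmetric $d\times d$ matrix $\tilde A$ satisfy
$$
|\tilde v_j-\gamma_j|\le Y(\lambda_0\lambda_j)^{1/2},\qquad
|\tilde A_{ij}-\gamma_{i+j}|\le Y(\lambda_i\lambda_j)^{1/2},\qquad
\tilde A\succeq\Lambda/Y. \tag{9}
$$
Then $|\tilde v^\top\tilde A^{-1}\tilde v-(\gamma_0-D)|\le CY^3(\omega-D)$.

*Proof.* Put $v=(\gamma_j)_{j=1}^d$, $\Gamma=(\gamma_{i+j})_{i,j=1}^d$, $A=\Gamma+\Lambda$ and $y=A^{-1}v$. The minimum defining $\omega$ is attained at $R=1-\sum_jy_ju^j$ and equals $\lambda_0+\gamma_0-v^\top y$. Since $\int R^2d\sigma\ge D$,
$$
V(R)=\lambda_0+y^\top\Lambda y\le\omega-D,\qquad |v^\top y-(\gamma_0-D)|\le\omega-D. \tag{10}
$$
Let $e=\tilde v-v$ and $F=\tilde A-A$. Completing the square about $y$ gives the identity
$$
\tilde v^\top\tilde A^{-1}\tilde v-v^\top y=2y^\top e-y^\top Fy+(e-Fy)^\top\tilde A^{-1}(e-Fy).
$$
By (9), $\Lambda^{-1/2}e$ has length at most $Y(d\lambda_0)^{1/2}$, and $\Lambda^{-1/2}F\Lambda^{-1/2}$ has operator norm at most $2dY$. Also $\tilde A^{-1}\preceq Y\Lambda^{-1}$. The three terms on the right are therefore bounded in absolute value by $2dYV(R)$, $2dYV(R)$ and $9d^2Y^3V(R)$. Now apply (10). ∎

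### A.2 Proof of Theorem 3.1

Lemmas A.1 and A.2(a), with $\gamma'=\gamma$ and $\delta=D$, give the first inequality.

For the second, apply Lemma A.3 with $w_k=\gamma_k^{1/2}$, and put
$$
\gamma'_k=\gamma_k+\frac{\tau_k}{16\,\Pi(1)^{1/2}} .
$$
Since $\sum_xb^x=\Pi(1)$, this vector has $\chi\le1/16$. Moreover $D(\gamma')\ge C^{-1}\omega_0$, where
$$
\omega_0=\min_{R\in\mathcal R}\Big\{\int R^2d\sigma+\sum_{j=0}^dr_j^2\gamma_{2j}^{1/2}\Big\}.
$$

To compare $\omega_0$ with $\omega$, take a minimizer $R$ and delete the terms with $j\ge1$ and $\gamma_{2j}<1$. Call the result $R'$. Then
$$
\int R'^2d\sigma\le(d+1)\Big(\int R^2d\sigma+\sum_{j\text{ deleted}}r_j^2\gamma_{2j}\Big)\le(d+1)\omega_0 .
$$
The retained indices $j\ge1$ have $\lambda_j\le(2\gamma_{2j})^{1/2}$, and $\lambda_0\le\gamma_0^{1/2}+1$. So $V(R')\le2\omega_0+1$, and
$$
\omega\le C\,D(\gamma')+1. \tag{11}
$$
Lemmas A.1 and A.2(a), with $\delta=D(\gamma')$, now give the second inequality. Using Lemma A.2(b) instead shows that
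$$
\omega\le C\{\Delta(\tilde N,N)+1\}\quad\text{for every lower limit }\tilde N. \tag{12}
$$

For the converse, let $R$ attain $\omega$ and write $R^2=\sum_kp_ku^k$. Define
$$
g(x)=p_{|x|}\Big/\sum_{|x'|=|x|}b^{x'},\qquad \tilde N=\sum_{x\ne\zeta}n(x)\{1-g(x)\}.
$$
Since $g(\zeta)=1$, we have $N-\tilde N=\sum_{i=1}^Ng(X_i)$, where $X_i$ is the history of individual $i$. Its mean is $\int R^2d\sigma$. The same formula holds at every population, so $\tilde N$ is conservative.

The variance is at most $C\sum_kp_k^2\gamma_k$, and by (7),
$$
|p_k|\gamma_k^{1/2}\le\sum_{i+j=k}|r_ir_j|(\lambda_i\lambda_j)^{1/2}\le V(R).
$$
Thus $\rho\le\omega+CV(R)\le D+C(\omega-D)$, by (10). ∎

### A.3 Proof of Theorem 3.2 and Corollary 3.3

Let $a_i$ and $a'_i$ be the $i$th elementary symmetric polynomials of the $b_t$ in the two groups of lists. For $0\le i\le d$, they lie in $[C^{-1},C]$. The count $m_{ij}$ is binomial with mean $\mu_{ij}=a_ia'_j\gamma_{i+j}$. With $c_i=(a_ia'_i)^{1/2}$, we have $c_0=1$ and
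$$
(\mu_{ij}\mu_{ji})^{1/2}=c_ic_j\gamma_{i+j}.
$$
Put $\tilde v_j=s_{0j}/c_j$. Obtain $\tilde S$ and $\tilde L$ by dividing the $(i,j)$ entries of $S$ and $L$ by $c_ic_j$, and let $\tilde A=\tilde S+\kappa\tilde L$. The rescaling cancels in (2), and $N=m+m_{00}$, so
$$
\widehat N-N=\tilde v^\top\tilde A^{-1}\tilde v-m_{00}. \tag{13}
$$

Let $Z=1+\max_{0\le i,j\le d}|m_{ij}^{1/2}-\mu_{ij}^{1/2}|$. By (8), $E(Z^{24})\le C$. By (7),
$$
|s_{ij}-c_ic_j\gamma_{i+j}|\le Z(\mu_{ij}^{1/2}+\mu_{ji}^{1/2})+Z^2\le CZ^2(\lambda_i\lambda_j)^{1/2}.
$$
The numbers $(m_{jj}+1)^{1/2}$ and $(\mu_{jj}+1)^{1/2}$ are at least 1 and differ by at most $Z-1$. Hence
$$
\Lambda/(CZ)\preceq\tilde L\preceq CZ\Lambda .
$$
Since $\Gamma\succeq0$, these bounds give $\tilde S\succeq-CZ^2\Lambda\succeq-CZ^3\tilde L$, so $\kappa\le CZ^3$. The definition of $\kappa$ also gives $\tilde A\succeq\tilde L$. Therefore (9) holds, for every outcome, with $Y=CZ^4$.

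Lemma A.4 and (13) yield
$$
|\widehat N-(N-D)|\le CZ^{12}(\omega-D)+|m_{00}-\gamma_0| .
$$
As $\|m_{00}-\gamma_0\|\le\lambda_0\le\omega-D$, this proves (3). It follows that $\Delta(\widehat N,N)\le C\omega$, and Theorem 3.1 gives (4).

For Corollary 3.3(i), the measure $\sigma/N$ does not depend on $N$, so one polynomial $R$ attains $D$ for all $N$. Then $\omega-D\le V(R)=O(N^{1/2})$ by (7). Both $\rho$ and $\Delta(\widehat N,N)$ therefore equal $D+O(N^{1/2})$. Since $R$ has at most $d$ zeros, $D/N$ is a positive constant.

For (ii), suppose $R\in\mathcal R$ has only real zeros, all positive and with $p(u)>\alpha$. Since $p(u)\le Te^Bu$, each zero exceeds $\alpha/(Te^B)$. Hence $|r_j|\le2^d(Te^B/\alpha)^j$, and (7) gives
$$
V(R)\le C(T/\alpha)^TN^{1/2}. \tag{14}
$$
Take the zeros to be the support points of $G$. Then $D=0$ and $\omega\le V(R)$, so (3) applies. ∎

### A.4 Proof of Theorem 3.4

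Here $B=0$, so $C\le e^{c_0T}$. Let $K\ge2$, and put
$$
\varrho=\Delta(\tilde N,N)+1,\qquad \check n=\check N-m,\qquad z=h(\gamma)\ge h_* .
$$
Split $z^2=z_+^2+z_-^2$ according to the signs of the deviations $f_k-E(f_k)$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So a product of nonnegative functions of distinct counts, all monotone in the same direction, has mean at most the product of the means. With (8), this gives $E\exp(z_\pm^2/2)\le2^T$. By Cauchy–Schwarz,
$$
E\exp(z^2/4)\le2^T. \tag{15}
$$
We bound three contributions to $\check N-N=(\check n-\gamma_0)+(\gamma_0-m_{00})$.

*The unobserved count.* Apply Lemma A.2(b) to $\gamma+\delta e_0$ with $\delta=\gamma_0^{1/2}/8$. This gives $\|m_{00}-\gamma_0\|\le\gamma_0^{1/2}\le48\varrho$.

*Underestimation.* Let $\gamma'$ be feasible in (5), and suppose $\delta=\gamma_0-\gamma'_0>0$. The vector $\gamma'+\delta e_0$ agrees with $\gamma$ in coordinate zero. By the triangle inequality, its distance $H$ from $\gamma$ is at most $r=2z+KT^{1/2}$. Put $\eta=1/(256r^2)$ and
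$$
\gamma''=(1-\eta)\gamma+\eta(\gamma'+\delta e_0).
$$
Since $H^2$ is convex, $\gamma''$ has $H\le1/16$. Also $\gamma''-\eta\delta e_0\in\mathcal C$. Lemma A.2(b), which holds for every such vector, gives $\delta\le1536r^2\varrho$. By (15), $\|(\gamma_0-\check n)_+\|$ is at most an absolute constant times $K^2T\varrho$.

*Overestimation.* If $z\le KT^{1/2}$, then $\gamma$ is feasible and $\check n\le\gamma_0$. To handle the other outcomes, choose $\gamma^*\in\mathcal C$ with $h(\gamma^*)\le h_*+1$. Put $Z=2z+1$ and $w_k=(\gamma_k+1)^{1/2}$. For $k\ge1$ we have $|(\gamma^*_k)^{1/2}-\gamma_k^{1/2}|\le Z$, and so
$$
|\gamma^*_k-\gamma_k|\le3Z^2w_k,\qquad w_k\le(\gamma^*_k)^{1/2}+2Z .
$$
Take $\tau$ from Lemma A.3 for these $w_k$, and put $\gamma'_k=\gamma^*_k+2^{-T}\tau_k/(3Z)$. For $k\ge1$,
$$
\{(\gamma'_k)^{1/2}-(\gamma^*_k)^{1/2}\}^2\le\min\left\{\gamma'_k-\gamma^*_k,\ \frac{(\gamma'_k-\gamma^*_k)^2}{4\gamma^*_k}\right\}\le2^{-T}.
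$$
The last step uses the first entry when $(\gamma_k^*)^{1/2}\le Z$, and the second otherwise. Hence $h(\gamma')\le h_*+2$, and by Lemma A.1 the vector $\gamma'-D(\gamma')e_0$ is feasible.

Its coordinate zero is $\tilde v^\top\tilde A^{-1}\tilde v$, where $\tilde v=(\gamma'_j)_{j=1}^d$ and $\tilde A=(\gamma'_{i+j})_{i,j=1}^d$. Lemma A.3 gives $\tilde A\succeq\Lambda/(CZ)$, and (7) gives $w_{i+j}\le(\lambda_i\lambda_j)^{1/2}$. So (9) holds with $Y=CZ^2$. By Lemma A.4 and (12), $\check n-\gamma_0\le CZ^6\varrho$. Then (15) gives
$$
E\{(\check n-\gamma_0)_+^2\}\le C\varrho^2E\big[Z^{12}\,1\{z>KT^{1/2}\}\big]\le C\varrho^2e^{-K^2T/8}.
$$
This $C$ does not depend on $K$. For a sufficiently large absolute $K$, the right side is at most $\varrho^2$. Adding the three contributions proves the theorem. ∎

### A.5 Proof of Theorem 4.1

We use a classical Chebyshev–Markov rational function (see Borwein and Erdélyi, 1995, §3.5). Put $\nu_t=(a+1/b_t)^{1/2}$, so that $a/\nu_t^2=q_t$, and let $\xi=\sum_t\operatorname{artanh}q_t^{1/2}$. The expression
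$$
\prod_t\{\nu_t+(a-u)^{1/2}\}+\prod_t\{\nu_t-(a-u)^{1/2}\}
$$
is a polynomial in $u$ of degree at most $d$. Divide it by its value at zero to obtain $R\in\mathcal R$. Since $\nu_t^2-(a-u)=(1+b_tu)/b_t$,
$$
\frac{R(u)^2}{\Pi(u)}=\frac1{\cosh^2\xi}\times
\begin{cases}
\cosh^2\big[\sum_t\operatorname{artanh}\{(a-u)^{1/2}/\nu_t\}\big],&0\le u\le a,\\
\cos^2\psi(u),&u\ge a,
\end{cases}
$$
where $\psi(u)=\sum_t\arctan\{(u-a)^{1/2}/\nu_t\}$ increases from $0$ to $T\pi/2$. The ratio is at most 1 everywhere, and at most $1-\phi(\alpha)$ for $u\ge a$. Therefore
$$
D\le\int R^2d\sigma\le N-\phi(\alpha)E(N_\alpha).
$$

The polynomial $R$ has $d$ zeros in $(a,\infty)$, so (14) applies. In the notation of §A.3, take $y=-(r_1,\dots,r_d)^\top$. By (9),
$$
\tilde v^\top\tilde A^{-1}\tilde v\ge2y^\top\tilde v-y^\top\tilde Ay\ge\gamma_0-\int R^2d\sigma-(d+1)Y\,V(R).
$$
With (13), this gives
$$
\widehat N\ge\phi(\alpha)E(N_\alpha)-|m_{00}-\gamma_0|-CZ^4V(R).
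$$
Both $m_{00}$ and $N_\alpha$ have variance at most $N$, so the second inequality follows from (14).

For sharpness, define $a=z_0<z_1<\dots<z_T=\infty$ by $\psi(z_j)=j\pi/2$. Consider the functions $f=F/\Pi$ on $[0,\infty]$, where $F$ is a polynomial of degree at most $T$. In the variable $u/(1+u)$, these are the polynomials of degree at most $T$ multiplied by a fixed positive function. Lagrange interpolation gives numbers $l_j>0$ with
$$
f(0)=\sum_{j=0}^T(-1)^jl_jf(z_j)
$$
for all such $f$. Taking $f=R^2/\Pi$ shows that the $l_j$ with even index sum to $\cosh^2\xi$. Taking $f=1$ then shows that those with odd index sum to $\sinh^2\xi$.

Normalize these two sets of weights to distributions $G_{\rm e}$ and $G_{\rm o}$. Apply the identity to each $f=b^xu^{|x|}/\Pi$. It says that a history drawn under $G_{\rm e}$ has the same law as one that equals $\zeta$ with probability $1-\phi(\alpha)$ and is otherwise drawn under $G_{\rm o}$. As in Lemma A.2,
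$$
E_{N,G_{\rm e}}(\tilde N)\le\phi(\alpha)N+U(\tilde N).
$$
Finally, $G_{\rm e}$ is a limit of distributions on $(a,\infty)$, and the expectation passes to the limit. ∎

### A.6 Proof of Theorem 4.2

The argument follows Brown and Low (1996). Describe an individual by the probability $q$ of capture on a single list, and let $q_0$ correspond to $\alpha$. Let $G_0$ be the point mass at $q_0$. There $N_\alpha=0$, and the zero estimator shows that $\rho_\alpha=0$.

Let $G_1$ put mass $1-\eta$ at $q_0$ and mass $\eta=c_1(\log N/N)^{1/2}$ at $1-1/N$, with $N$ large. Consider the estimator
$$
\sum_iX_{i1}(X_{i2}-q_0)/(1-q_0),
$$
to which unobserved individuals contribute nothing. Each summand has conditional mean $q(q-q_0)/(1-q_0)\le1\{q>q_0\}$, so the estimator is among those defining $\rho_\alpha$. This mean is zero at $q_0$ and $1-O(1/N)$ at $1-1/N$. The summands are bounded, so $\rho_\alpha=O(N^{1/2})$ at $G_1$.

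The chi-squared divergence of one history under $G_1$ from one under $G_0$ is $O(\eta^2)$. Choose $c_1$ small enough that the likelihood ratio of $N$ histories has second moment at most $N^{1/2}$.

Let $W$ be the supremum in the theorem. Then $\|\tilde N\|\le W$ under $G_0$, so Cauchy–Schwarz gives $E|\tilde N|\le WN^{1/4}$ under $G_1$. Hence, under $G_1$,
$$
c_1(N\log N)^{1/2}-WN^{1/4}\le\Delta(\tilde N,N_\alpha)\le W\cdot O(N^{1/2}).
$$
This forces $W\ge c(\log N)^{1/2}$. ∎
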